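# The variance of quasi-regression, by additivity

Claude

*Autonomous unpublished manuscript*

**Summary**

Quasi-regression estimates the linear variation of a function on $[0,1]^d$ by the squared length of a sample mean. Owen (2000) stated a seven term formula for the variance of this estimate under independent uniform sampling, and omitted the algebra. This paper gives a short proof, valid for all $n\ge1$ and $d\ge1$ whenever the vectors being averaged have a finite fourth moment. The proof rests on a quantity that adds over two independent summands, so that no patterns of indices have to be listed or counted. The same argument gives the exact variance of Owen's two bias corrected estimates. Under his eighth moment conditions their mean squared error is $O(1/n+d/n^2)$. This confirms that a sample size of order $d^{2/3}$ suffices, and it agrees with the $d^{1/2}$ threshold known from later work.

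*Key words and phrases.* Bias correction, Cumulant, Monte Carlo, Quasi-regression, U-statistic.

## 1 Introduction

Suppose that a function $f$ on $[0,1]^d$ can be evaluated at $n$ random points, and that we want to know how much of its variance is linear. Least squares needs $n>d$. Owen (2000) instead estimated each linear coefficient by a sample average and summed the squares. His analysis of this method depends on one exact result, his Theorem 4.1, which gives the variance of that sum for every $n$ and $d$. He described the proof as tedious and did not print it.

The theorem can be derived by standard methods. The estimate is a double sum over the observations, so its variance is a quadruple sum of covariances. Following Hoeffding (1948), one can sort these by the way their indices overlap and count each kind. A shorter route uses the orthogonal decomposition of Hoeffding (1961), which splits the estimate into $n$ main effects and $\binom n2$ interactions. Both routes remain in use for closely related statistics. Wang (2026, Appendix B.3) matches indices to find the variance of the squared length of a centered sample mean. Song (2026, Theorem 4.1) gives the Hoeffding variance formula for a linear plus quadratic statistic of random matrices.

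The proof given here deals with only two summands. It identifies a quantity that is additive under independence, and then obtains the result for $n$ observations in the way that one finds the variance of a sample mean: compute for one observation and multiply by $n$.

The ingredients are classical. The three term identity in our lemma is the two variable case of Hoeffding's decomposition, and is familiar from two-sample testing (Bai & Saranadasa 1996, Wang 2026). The additive quantity is a combination of cumulants, and the idea of handling sums through cumulants goes back to Thiele; see McCullagh (1987). A special case of it serves as a kurtosis parameter in Himeno & Yamada (2014) and Wang (2026). What this paper contributes is an arrangement that needs neither the $n$ variable decomposition nor any theory of cumulants.

Section 2 puts the problem in vector form. Section 3 proves the variance formula and compares the proof with the standard ones. Section 4 treats bias correction and sample size, and Section 5 concludes. Owen's separate analysis of least squares is not considered.

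## 2 Notation and Definitions

### 2.1 Quasi-regression

Let $X=(X^1,\dots,X^d)\sim U[0,1]^d$, and let $X_1,\dots,X_n$ be independent copies of $X$. Fix a function $\phi$ on $[0,1]$ with $\int_0^1\phi(x)\,dx=0$ and $\int_0^1\phi(x)^2dx=1$, and put $\phi_r=\phi(X^r)$. We abbreviate $f(X)$ to $f$ and suppose that $E(f^2)<\infty$. Sums over $r$ and $s$ run from $1$ to $d$, and sums over $i$ run from $1$ to $n$.

With $\beta_0=E(f)$ and $\beta_r=E(\phi_rf)$, define
$$
f_{\mathrm L}=\beta_0+\sum_r\beta_r\phi_r,\qquad
\sigma_{\mathrm L}^2=\sum_r\beta_r^2,\qquad
S^2=\sum_r\phi_r^2 .
$$
Here $f_{\mathrm L}$ is the best linear approximation to $f$, and its variance $\sigma^2_{\mathrm L}$ is the linear variation. The quasi-regression estimates are
$$
\widetilde\beta_r=\frac1n\sum_i\phi(X_i^r)f(X_i),\qquad
\widetilde\sigma_{\mathrm L}^2=\sum_r\widetilde\beta_r^2 .
$$

### 2.2 Vector form

Write $|\cdot|$ for Euclidean length, a prime for transpose, and $V$ for variance. Let
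$$
Z=f\cdot(\phi_1,\dots,\phi_d)',\qquad b=E(Z),\qquad M=E(ZZ'),\qquad \Gamma=M-bb',
$$
and let $Z_i$ be the value of $Z$ at $X_i$. Then $\widetilde\sigma^2_{\mathrm L}=|n^{-1}\sum_iZ_i|^2$, and
$$
|b|^2=\sigma_{\mathrm L}^2,\qquad |Z|^2=S^2f^2,\qquad b'Z=(f_{\mathrm L}-\beta_0)f,\qquad M_{rs}=E(\phi_r\phi_sf^2). \tag{1}
$$

### 2.3 Moments

We assume throughout that
$$
E|Z|^4=E(S^4f^4)<\infty. \tag{2}
$$
This moment is one of the terms in the variance formula. Owen assumes that $f$ and $\phi$ have finite eighth moments, which implies (2) by the Cauchy–Schwarz inequality.

The mean of the estimate is immediate:
$$
E(\widetilde\sigma^2_{\mathrm L})=|b|^2+\frac1n\operatorname{tr}(\Gamma)=\frac{n-1}{n}\sigma^2_{\mathrm L}+\frac1nE(S^2f^2). \tag{3}
$$

## 3 Variance of quasi-regression

Consider pairs $(A,W)$, where $A$ is a random scalar with $E(A^2)<\infty$, and $W$ is a random vector in $\mathbb R^d$ with $E(W)=0$ and $E|W|^4<\infty$. The two members of a pair may depend on each other in any way. Define
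$$
Q(A,W)=V\big(A+|W|^2\big)-2\operatorname{tr}(C^2),\qquad\text{where } C=E(WW').
$$

**Lemma 3.1** *If $(A_1,W_1)$ and $(A_2,W_2)$ are independent pairs of this kind, then*
$$
Q(A_1+A_2,\,W_1+W_2)=Q(A_1,W_1)+Q(A_2,W_2).
$$

**Proof:** Put $G_j=A_j+|W_j|^2$ and $C_j=E(W_jW_j')$. Then
$$
A_1+A_2+|W_1+W_2|^2=G_1+G_2+2W_1'W_2 .
$$
The three terms on the right are uncorrelated, because $G_1$ and $G_2$ are independent and $W_1'W_2$ has mean zero given either pair. By independence, $E((W_1'W_2)^2)=\operatorname{tr}(C_1C_2)$ and $W_1+W_2$ has covariance $C_1+C_2$. Therefore
$$
Q(A_1+A_2,W_1+W_2)=V(G_1)+V(G_2)+4\operatorname{tr}(C_1C_2)-2\operatorname{tr}\big((C_1+C_2)^2\big),
$$
and the terms in $\operatorname{tr}(C_1C_2)$ cancel. □

Equation (5) below is Theorem 4.1 of Owen (2000).

**Theorem 3.1** *Assume (2). For all $n\ge1$ and $d\ge1$,*
$$
n^3V(\widetilde\sigma^2_{\mathrm L})=V\big(|Z|^2+2(n-1)b'Z\big)+2(n-1)\operatorname{tr}(\Gamma^2). \tag{4}
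$$
*Written out in full,*
$$
\begin{aligned}
V(\widetilde\sigma^2_{\mathrm L})={}&\frac{(n-1)(6-4n)}{n^3}\sigma_{\mathrm L}^4+4\frac{(n-1)(n-2)}{n^3}E\big((f_{\mathrm L}-\beta_0)^2f^2\big)\\
&-4\frac{n-1}{n^3}\sigma^2_{\mathrm L}E(S^2f^2)+2\frac{n-1}{n^3}\sum_r\sum_s\big[E(\phi_r\phi_sf^2)\big]^2\\
&-\frac1{n^3}\big[E(S^2f^2)\big]^2+4\frac{n-1}{n^3}E\big(S^2(f_{\mathrm L}-\beta_0)f^3\big)+\frac1{n^3}E(S^4f^4).
\end{aligned}\tag{5}
$$

**Proof:** Take $W_i=Z_i-b$ and $A_i=2n\,b'W_i$, so that
$$
n^2\widetilde\sigma^2_{\mathrm L}=n^2|b|^2+\sum_iA_i+\Big|\sum_iW_i\Big|^2 .
$$
Repeated use of Lemma 3.1 gives $Q(\sum_iA_i,\sum_iW_i)=nQ(A_1,W_1)$. Since $\sum_iW_i$ has covariance $n\Gamma$, this says that
$$
n^4V(\widetilde\sigma^2_{\mathrm L})-2n^2\operatorname{tr}(\Gamma^2)=nV\big(A_1+|W_1|^2\big)-2n\operatorname{tr}(\Gamma^2).
$$
Now $A_1+|W_1|^2$ differs by a constant from $|Z_1|^2+2(n-1)b'Z_1$, and (4) follows.

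To write (4) out, use $V(b'Z)=b'Mb-|b|^4$ and $\operatorname{tr}(\Gamma^2)=\operatorname{tr}(M^2)-2b'Mb+|b|^4$. Its right side becomes
$$
\begin{aligned}
&V(|Z|^2)+4(n-1)\operatorname{Cov}(|Z|^2,b'Z)+2(n-1)\operatorname{tr}(M^2)\\
&\qquad+4(n-1)(n-2)\,b'Mb+(n-1)(6-4n)|b|^4 .
\end{aligned}
$$
Substituting (1), with $E(b'Z)=|b|^2$ and $b'Mb=E((b'Z)^2)$, gives (5). □

### 3.1 Comparison with the standard arguments

The counting argument expands $n^4V(\widetilde\sigma_{\mathrm L}^2)$ into the covariances of $Z_i'Z_j$ with $Z_k'Z_l$. Four kinds of overlap contribute, with multiplicities $n$, $4n(n-1)$, $2n(n-1)$ and $4n(n-1)(n-2)$. Each kind has to be identified, counted and evaluated. In the proof above, $n$ enters through a linear term and through sums of $n$ equal quantities, and nothing is counted.

Hoeffding's decomposition also leads to (4), and it is the closest relative of our proof. It regroups the double sum into main effects and interactions. It then shows that main effects are orthogonal to one another and to the interactions, and that distinct interactions are orthogonal even when they share an observation. Lemma 3.1 has three terms and a single interaction, so the double sum and the overlapping interactions never appear. That route is already short, and the saving over it is naturally smaller than the saving over direct expansion.

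A third argument starts from the formulas relating fourth order moments to joint cumulants. These show that, with $W=(W^1,\dots,W^d)'$,
$$
Q(A,W)=\operatorname{cum}(A,A)+2\sum_r\operatorname{cum}(A,W^r,W^r)+\sum_r\sum_s\operatorname{cum}(W^r,W^r,W^s,W^s).
$$
This explains why $Q$ is additive. The proof of Lemma 3.1 uses neither these formulas nor the additivity of cumulants.

## 4 Bias corrected quasi-regression

For $n\ge2$ and a function $g$ on $[0,1]^d$ with $E(g^2)<\infty$, let
$$
\widetilde\sigma^2_{\mathrm L,g}=\frac n{n-1}\Big(\widetilde\sigma^2_{\mathrm L}-\frac1{n^2}\sum_ig(X_i)\Big).
$$
Owen's estimate $\widetilde\sigma^2_{\mathrm L,BC}$ has $g=S^2f^2$, and his cheaper estimate $\widetilde\sigma^2_{\mathrm L,BCCM}$ has $g=df^2$. The scalar $A$ in Lemma 3.1 can absorb either correction.

**Proposition 4.1** *Assume (2), and put $h=S^2f^2-g$. Then for $n\ge2$,*
$$
E(\widetilde\sigma^2_{\mathrm L,g})=\sigma^2_{\mathrm L}+\frac{E(h)}{n-1},\qquad
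V(\widetilde\sigma^2_{\mathrm L,g})=\frac1nV\Big(2b'Z+\frac h{n-1}\Big)+\frac{2\operatorname{tr}(\Gamma^2)}{n(n-1)}. \tag{6}
$$

**Proof:** The mean follows from (3). For the variance, replace $A_i$ by $A_i-g(X_i)$ in the proof of (4). This gives
$$
n^3V\Big(\widetilde\sigma^2_{\mathrm L}-\frac1{n^2}\sum_ig(X_i)\Big)=V\big(h+2(n-1)b'Z\big)+2(n-1)\operatorname{tr}(\Gamma^2).
$$
Divide by $n(n-1)^2$. □

When $h=0$, the estimate is the U-statistic with kernel $Z_i'Z_j$, and (6) is its classical variance (Hoeffding 1948). We now let $f$ depend on $d$, with $\phi$ held fixed.

**Theorem 4.1** *Suppose that $\int_0^1\phi(x)^8dx<\infty$ and that $E(f^8)\le K$ for all $d$. Let $T$ be either $\widetilde\sigma^2_{\mathrm L,BC}$ or $\widetilde\sigma^2_{\mathrm L,BCCM}$. There is a constant $c$, depending only on $\phi$ and $K$, such that*
$$
E\big((T-\sigma^2_{\mathrm L})^2\big)\le c\Big(\frac1n+\frac d{n^2}\Big),\qquad n\ge2,\quad d\ge1. \tag{7}
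$$
*If also $V(f)\ge m>0$ for all $d$, then $V(T)\ge m^2d/(2n^2)$ for all sufficiently large $d$ and all $n\ge2$.*

**Proof:** Let $\kappa=E(\phi_1^4)-3$. For a unit vector $u$, independence of the $\phi_r$ gives
$$
E\Big(\big(\textstyle\sum_ru_r\phi_r\big)^4\Big)=3+\kappa\sum_ru_r^4\le3+|\kappa| .
$$
By the Cauchy–Schwarz inequality,
$$
u'\Gamma u\le E\Big(f^2\big(\textstyle\sum_ru_r\phi_r\big)^2\Big)\le\lambda,\qquad\text{where }\lambda=K^{1/4}(3+|\kappa|)^{1/2}.
$$
Also $|b|^2\le E(f^2)\le K^{1/4}$. Hence $V(b'Z)\le\lambda K^{1/4}$ and $\operatorname{tr}(\Gamma^2)\le d\lambda^2$.

Next let $\mu=E((\phi_1^2-1)^4)$. Since $S^2-d$ is a sum of $d$ independent centered terms,
$$
E\big((S^2-d)^4\big)=d\mu+3d(d-1)\big[V(\phi_1^2)\big]^2\le3d^2\mu .
$$
A second use of Cauchy–Schwarz gives
$$
E\big((S^2-d)^2f^4\big)\le c_1d,\qquad\text{where } c_1=(3K\mu)^{1/2}. \tag{8}
$$
The two estimates have $h=0$ and $h=(S^2-d)f^2$, so $E(h^2)\le c_1d$ for both. By (6),
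$$
\begin{aligned}
E\big((T-\sigma^2_{\mathrm L})^2\big)
&\le\frac{8V(b'Z)}n+\frac{[E(h)]^2+2V(h)/n}{(n-1)^2}+\frac{2\operatorname{tr}(\Gamma^2)}{n(n-1)}\\
&\le\frac{8\lambda K^{1/4}}n+\frac{(c_1+2\lambda^2)d}{(n-1)^2},
\end{aligned}
$$
and (7) follows because $n-1\ge n/2$.

For the lower bound, (8) and $E(f^2)\ge m$ give
$$
\operatorname{tr}(\Gamma)=E(S^2f^2)-|b|^2\ge dm-(c_1d)^{1/2}-K^{1/4},
$$
which is at least $dm/2$ for large $d$. Then $\operatorname{tr}(\Gamma^2)\ge[\operatorname{tr}(\Gamma)]^2/d\ge dm^2/4$, and the last term in (6) is at least $m^2d/(2n^2)$. □

All the hypotheses of Theorem 4.1 are among Owen's standing assumptions. With $n$ of order $d^{2/3}$, the mean squared error is $O(d^{-1/3})$, which establishes the sample size claimed in his summary.

Under the same hypotheses, the mean squared error tends to zero as $d\to\infty$ if and only if $n/d^{1/2}\to\infty$. Thus Owen's further remark, that growth slower than $d^{2/3}$ leads to failure, is too pessimistic. The exponent $2/3$ comes from the term $V(S^2f^2)/n^3$ in (5), which can be of order $d^2/n^3$. Equation (6) shows that the correction replaces $S^2f^2$ by $h$, and so removes this term.

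The $d^{1/2}$ threshold is not new. Dicker (2014) obtained it for Gaussian linear models; see also Verzelen & Gassiat (2018). Kong & Valiant (2018) obtained it without a linear model, under a fourth moment condition. Theorem 4.1 records it for Owen's two estimates under his own assumptions.

## 5 Conclusions

Subtracting $2\operatorname{tr}(C^2)$ from the variance of $A+|W|^2$ produces a quantity that adds over independent pairs. Checking this takes one identity with three uncorrelated terms. The exact variance of quasi-regression follows for every $n$ and $d$ under the moment condition (2), and a change in the scalar $A$ covers both bias corrections. The proof of the variance formula makes no use of the independence of the coordinates of $X$. That property is needed only in Theorem 4.1, to describe how the error grows with the dimension.
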